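# Collaborative Testing Against Independence at Positive Cooperation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes $X^n$ and sends a message of rate $R_1>0$ to two detectors, which observe $Y_1^n$ and $Y_2^n$. Detector 1 then sends a message of rate $R_2>0$ to Detector 2. Both test whether $X$ is independent of $(Y_1,Y_2)$, with vanishing Type-I error. For every finite memoryless source we prove a single-letter converse, and show that a binning scheme meets it when $R_2$ is increased by $I(X;Y_1|Y_2)$. No smaller multiple of this quantity suffices for all sources. If $Y_1$ and $Y_2$ are independent and the per-letter likelihood ratio lies within $1/20$ of one, we determine the exponents region exactly at all positive rates. Without the bound on the likelihood ratio this formula fails for some source, and so does each of its $k$-letter extensions. For correlated $Y_1,Y_2$ we determine the region to leading order as the likelihood ratio tends to one. Finally, if $X=Y_1+Y_2$ with $Y_1,Y_2$ independent standard Gaussians, the optimal exponent of Detector 2 is $R_1-\log\cosh\big((R_1-R_2)^+\big)$.

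## I. Introduction

Consider the collaborative detection system of Escamilla, Zaidi and Wigger [1]. A sensor describes its observation $X^n$ to two detectors over a common link of rate $R_1$. Detector 1 combines this description with its observation $Y_1^n$ and forms a message of rate $R_2$ for Detector 2, which observes $Y_2^n$. The observations are i.i.d. with law

$$P=P_{XY_1Y_2}\ \text{ under }\mathcal H=1,\qquad \bar P=P_XP_{Y_1Y_2}\ \text{ under }\mathcal H=2. \tag{1}$$

Each detector wants a small error probability under $\mathcal H=1$ and a large error exponent under $\mathcal H=2$.

The optimal exponents were found in [1, Theorem 2] under two assumptions: $R_2=0$, and $Y_1$ is independent of $Y_2$. Remark 1 of [1] asks whether an optimality result survives without these assumptions, and suggests that binning on the cooperation link should matter. This paper studies that question for $R_2>0$.

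### A. Related Works

Ahlswede and Csiszár [3] solved testing against independence with one detector. Achievable exponents for general hypotheses are due to Han [4] and, with binning, to Shimokawa, Han and Amari [5] and Kochman and Wang [6]. The scheme of [5] is optimal for testing against conditional independence [7], but not in general [8]. Detectors that do not cooperate are treated in [9], and other cascaded problems in [10], [11]. The journal version [2] of [1] retains both assumptions above.

The closest converse is a recent two-terminal result: the optimal exponent is at most Han's exponent evaluated at the Wyner–Ziv rate. Wu and Watanabe [12, Theorem 5], who credit this bound to concurrent work, prove it by a sequential coupling. We use a coupling of the same kind. Their theorem does not apply directly to (1), because $(Y_1^n,Y_2^n)$ has memory given the sensor's message.

Our auxiliary variables combine the past of one sequence with the future of another, as in Kaspi [13]. Projections like those in Theorem 4 appear in multiterminal estimation [14]. The example in Theorem 6 combines sums of symbols, as in Körner and Marton [15], with a nearly common component, as in Wagner, Kelly and Altuğ [16].

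### B. Focus and Main Contributions

Write $\gamma\triangleq I(X;Y_1|Y_2)$.

For arbitrary finite sources we give single-letter inner and outer bounds. They have the same exponents and the same sensor rate, and their cooperation rates differ by at most $\gamma$ (Theorems 1–3). They agree to leading order as $P/\bar P\to1$ (Theorem 4). In that limit binning can improve on the exponent of [1] by an arbitrarily large factor.

For independent $Y_1,Y_2$, the answer to the question of [1] depends on the source. If $|P/\bar P-1|\le1/20$, the inner bound is exactly optimal at all positive rates, for any finite alphabets (Theorem 5). For other sources it can require almost $\gamma$ more cooperation rate than necessary, so the gap in Theorem 3 is sharp (Theorem 6). We also find the optimal exponent of Detector 2 for one Gaussian source (Theorem 7).

The converses for finite sources rest on one identity. Removing the memory left by the sensor's message costs some extra sensor rate $\Delta$, but it raises both exponents by at least $\Delta$. Theorem 2 uses this surplus to pay back the rate. Theorem 5 uses it also to repair a Markov chain.

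We do not determine the exact region for every source. We also do not treat fixed Type-I error probabilities or concurrent detection.

### C. Outline and Notation

Section II describes the model. Sections III and IV state the results, and Section V contains the proofs.

Logarithms are natural. Except in Theorem 7, alphabets are finite and contain no symbol of zero marginal probability. Information quantities and $\mathbb E$ refer to $P$, while $\bar I$ and $\bar{\mathbb E}$ refer to $\bar P$. We write $A-B-C$ for a Markov chain. We put $\varphi(l)=l\log l-l+1$, so that $D(p\|q)=\mathbb E_q\,\varphi(p/q)$.

## II. System Model

The sensor sends $M_1=\phi_{1,n}(X^n)$, and Detector 1 sends $M_2=\phi_{2,n}(M_1,Y_1^n)$. The decisions are $\hat{\mathcal H}_1=\psi_{1,n}(M_1,Y_1^n)$ and $\hat{\mathcal H}_2=\psi_{2,n}(M_1,M_2,Y_2^n)$. For $k=1,2$, let

$$\alpha_{k,n}=\Pr\{\hat{\mathcal H}_k=2\mid\mathcal H=1\},\qquad \beta_{k,n}=\Pr\{\hat{\mathcal H}_k=1\mid\mathcal H=2\}.$$

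**Definition 1.** A nonnegative pair $(\theta_1,\theta_2)$ is $\epsilon$-achievable at rates $(R_1,R_2)$ if some sequence of codes satisfies, for $k=1,2$,

$$\limsup\alpha_{k,n}\le\epsilon,\quad \liminf-\tfrac1n\log\beta_{k,n}\ge\theta_k,\quad \limsup\tfrac1n\log\|\phi_{k,n}\|\le R_k,$$

where $\|\phi\|$ is the size of the range of $\phi$.

**Definition 2.** The exponents region $\mathcal E(R_1,R_2)$ is the intersection, over $\epsilon>0$, of the closures of the sets of $\epsilon$-achievable pairs.

Throughout, $R_1,R_2>0$.

## III. Correlated Observations

Call a finite-valued pair $(U,V)$ *admissible* if

$$U-X-(Y_1,Y_2)\qquad\text{and}\qquad V-(U,Y_1)-(X,Y_2).$$

For such a pair, define

$$\Theta(U,V)\triangleq\min D\big(\tilde P_{UVY_1Y_2}\,\big\|\,P_UP_{Y_1Y_2}P_{V|UY_1}\big), \tag{2}$$

where the minimum is over all $\tilde P$ with $\tilde P_{UVY_1}=P_{UVY_1}$ and $\tilde P_{UVY_2}=P_{UVY_2}$. This is the exponent of Detector 2 in [1, Theorem 1], specialized to (1). We write $\Theta(U)$ when $V$ is constant.

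By the chain rule,

$$\Theta(U,V)=I(U;Y_1)+\min_K\mathbb E\,D\big(K(\cdot|U,V,Y_1)\,\big\|\,P_{Y_2|Y_1}(\cdot|Y_1)\big), \tag{3}$$

where $K$ ranges over the kernels that map $P_{Y_1|UV}$ to $P_{Y_2|UV}$. Data processing in (2), and the choice $K=P_{Y_2|UY_1}$ in (3), give

$$I(U;Y_2)\le\Theta(U)\le\Theta(U,V)\le I(U;Y_1Y_2)\le I(U;X). \tag{4}$$

Define two cooperation rates:

$$\rho_{\rm in}(U,V)\triangleq I(V;Y_1|UY_2)+\Theta(U,V)-\Theta(U),\qquad \rho_{\rm out}(U,V)\triangleq I(V;Y_1|UXY_2).$$

Let $\mathcal E_{\rm in}(R_1,R_2)$ be the closure of the set of nonnegative pairs that satisfy

$$\theta_1\le I(U;Y_1),\qquad\theta_2\le\Theta(U,V)$$

for some admissible $(U,V)$ with $I(U;X)\le R_1$ and $\rho_{\rm in}(U,V)\le R_2$. Define $\mathcal E_{\rm out}(R_1,R_2)$ in the same way with $\rho_{\rm out}$.

We often use time-sharing in the following form. To *thin $V$ by $s$* is to replace it by an erasure symbol with probability $1-s$, independently of everything else. This multiplies $\rho_{\rm in}$, $\rho_{\rm out}$ and $\Theta(U,V)-\Theta(U)$ by $s$. To *thin $(U,V)$ by $s$* is to erase both variables together. This multiplies all the rates and both exponents by $s$.

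**Theorem 1 (Inner Bound).** $\mathcal E_{\rm in}(R_1,R_2)\subseteq\mathcal E(R_1,R_2)$.

*Proof.* See Section V-A. ∎

**Theorem 2 (Outer Bound).** $\mathcal E(R_1,R_2)\subseteq\mathcal E_{\rm out}(R_1,R_2)$.

*Proof.* See Section V-B. ∎

**Theorem 3 (Gap).** For every finite source,

$$\mathcal E_{\rm in}(R_1,R_2)\subseteq\mathcal E(R_1,R_2)\subseteq\mathcal E_{\rm in}(R_1,R_2+\gamma). \tag{5}$$

Moreover, if $(\theta_1,\theta_2)\in\mathcal E(R_1,R_2)$, then

$$\Big(\theta_1,\ \big(\theta_2-\tfrac{\gamma^2}{R_2+\gamma}\big)^+\Big)\in\mathcal E_{\rm in}(R_1,R_2).$$

*Proof.* For an admissible pair,

$$I(V;Y_1|UY_2)=\rho_{\rm out}+I(V;X|UY_2)\le\rho_{\rm out}+I(X;Y_1|UY_2).$$

By (4), $\Theta(U,V)-\Theta(U)\le I(U;Y_1|Y_2)$. Since $I(U;Y_1|Y_2)+I(X;Y_1|UY_2)=\gamma$, we get $\rho_{\rm in}\le\rho_{\rm out}+\gamma$. Theorems 1 and 2 now give (5). For the last claim, thin $V$ by $R_2/(R_2+\gamma)$ and use $\Theta(U,V)-\Theta(U)\le\gamma$. ∎

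The bounds meet to leading order when the dependence to be detected is weak. Let $F=P/\bar P-1$ on the support of $\bar P$. Extend $\bar P$ by the test channels $P_{U|X}$ and $P_{V|UY_1}$. In $L^2(\bar P)$, let $h_1=\bar{\mathbb E}[F|U,Y_1]$, and let $h_2$ be the orthogonal projection of $F$ onto the functions of the form

$$a(U,V,Y_1)-b(U,V,Y_2).$$

Let $\mathcal F(R_1,R_2)$ be the closure of the set of nonnegative pairs with $\theta_k\le\frac12\bar{\mathbb E}h_k^2$, $k=1,2$, for some test channels satisfying

$$I(U;X)\le R_1,\qquad\bar I(V;Y_1|UY_2)\le R_2.$$

**Theorem 4 (Weak Dependence).** Let $\ell=|\mathcal Y_1|+|\mathcal Y_2|$. If $|F|\le\delta\le1/(2\ell)$ and $R_2\ge\delta$, then

$$\frac{1-\ell\delta}{1+2\delta}\,\mathcal F(R_1,R_2)\subseteq\mathcal E(R_1,R_2)\subseteq\frac{1+\ell\delta}{1-\delta}\,\mathcal F(R_1,R_2).$$

*Proof.* See Section V-C. ∎

**Remark 1.** Let $X,Y_1$ be independent and uniform on $\{\pm1\}$. Let $Y_2=-Y_1$ with probability $p(1+\delta X)$ and $Y_2=Y_1$ otherwise, where $p\le1/2$. Given $(U,V)$, projecting out the function $y_1y_2/\bar P(y_1,y_2|U,V)$ yields

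$$\bar{\mathbb E}h_2^2=\frac{\delta^2p}{1-p}\,\mathbb E\Big[\mathbb E[X|U]^2\,\mathbb E[Y_1|U,V]^2\Big].$$

At $R_1=\log2$ and $R_2=H(Y_1|Y_2)$, the choice $(U,V)=(X,Y_1)$ makes the expectation equal to one. The unbinned scheme of [1] requires $I(V;Y_1|U)\le R_2$, which limits the expectation to $2R_2$ by Pinsker's inequality. Letting $\delta\to0$ and then $p\to0$ shows that binning gains an unbounded factor.

## IV. Independent Observations

Assume now that $P_{Y_1Y_2}=P_{Y_1}P_{Y_2}$, as in [1, Theorem 2]. By convexity, $K=P_{Y_2|UV}$ is optimal in (3). Hence

$$\Theta(U,V)=I(U;Y_1)+I(UV;Y_2),\qquad\rho_{\rm in}(U,V)=I(V;Y_1|U), \tag{6}$$

and $\mathcal E_{\rm in}$ is the region of [1, Theorem 1]. By the support lemma [17, Appendix C], one may take $|\mathcal V|\le|\mathcal Y_1|+1$ and $|\mathcal U|\le|\mathcal X|+3$. The closure in the definition of $\mathcal E_{\rm in}$ is therefore unnecessary here.

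**Theorem 5 (Exact Region).** Suppose that $Y_1$ and $Y_2$ are independent and that $|P/\bar P-1|\le1/20$ everywhere. Then, for all $R_1,R_2>0$, $\mathcal E(R_1,R_2)$ is the set of nonnegative pairs with

$$\theta_1\le I(U;Y_1),\qquad\theta_2\le I(U;Y_1)+I(UV;Y_2)$$

for some admissible $(U,V)$ such that $I(U;X)\le R_1$ and $I(V;Y_1|U)\le R_2$.

*Proof.* Achievability is Theorem 1. The converse is in Section V-D. ∎

The constant $1/20$ is not optimized, but some condition is necessary. Let $\mathcal E_{\rm in}^{(k)}$ be the inner bound applied to blocks of $k$ symbols, with rates and exponents divided by $k$. Clearly $\mathcal E^{(k)}_{\rm in}\subseteq\mathcal E$.

**Theorem 6 (Sharpness).** For every $k\ge1$ and $\eta\in(0,1)$ there are a finite source and a rate $R_1>0$ such that $Y_1$ is binary and independent of $Y_2$, $\gamma=\log2$, and

$$(0,R_1)\in\mathcal E(R_1,\eta\gamma),\qquad(0,R_1)\notin\mathcal E_{\rm in}^{(k)}\big(R_1,(1-\eta)\gamma/k\big).$$

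*Proof.* See Section V-E. ∎

**Remark 2.** Taking $k=1$ shows that $\gamma$ in (5) cannot be replaced by $c\gamma$ for any constant $c<1$. Taking $\eta\le1/(k+1)$ shows that no fixed $k$ gives the exponents region of all sources. The source depends on $k$ and $\eta$. The theorem concerns the rate needed to reach a given exponent, and does not claim that the loss in exponent is large.

The next source has $\gamma=\infty$, so Theorem 3 gives no guidance for it.

**Theorem 7 (Gaussian Sum).** Let $Y_1,Y_2$ be independent standard Gaussians, and let $X=Y_1+Y_2$ under $\mathcal H=1$. Then

$$\max\{\theta_2:(\theta_1,\theta_2)\in\mathcal E(R_1,R_2)\}=R_1-\log\cosh\big((R_1-R_2)^+\big).$$

*Proof.* See Section V-F. ∎

## V. Proofs

### A. Proof of Theorem 1

The scheme adds random binning, as in [5], to the scheme of [1].

*1) Preliminaries:* Fix an admissible pair with $\rho_{\rm in}\le R_2$. After a slight thinning we may assume $I(U;X)<R_1$. Fix $0<\eta<R_1-I(U;X)$. Typicality refers to $P$. The four typicality tests below use tolerances $\mu/8,\mu/4,\mu/2,\mu$, in that order. The symbol $\xi$ denotes quantities that vanish as $n\to\infty$ and then $\mu\to0$.

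*2) Codebook Generation:* Draw $e^{n(I(U;X)+\eta)}$ words $u^n(i)$ i.i.d. from $P_U$. For each $i$, draw $e^{n(I(V;Y_1|U)+\eta)}$ words $v^n(j|i)$ from $P_{V|U}^n(\cdot|u^n(i))$. Assign each $(i,j)$ independently and uniformly to one of $\lceil e^{nR_2}\rceil$ bins.

*3) Encoder:* Send an index $i$ for which $(u^n(i),X^n)$ is typical, or $0$ if there is none.

*4) Detector 1:* Declare $1$ exactly when $i\ne0$ and $(u^n(i),Y_1^n)$ is typical. In that case choose $J$ uniformly among the indices with $(u^n(i),v^n(J|i),Y_1^n)$ typical, and send its bin. If any step fails, send $0$.

*5) Detector 2:* Declare $1$ exactly when both messages are nonzero and the received bin contains some $j$ with $(u^n(i),v^n(j|i),Y_2^n)$ typical.

*6) Analysis:* Under $\mathcal H=1$, the covering lemma and the Markov lemma [17, Lemma 12.1] show that all tests succeed, with $j=J$, with probability tending to one. Binning plays no role in this step.

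Under $\mathcal H=2$, the selected word $u^n$ is independent of $(Y_1^n,Y_2^n)$. Hence Detector 1 errs with probability at most $e^{-n(I(U;Y_1)-\xi)}$. Detector 2 can err in two ways.

First, the index $J$ may pass its test. For typical $(u^n,v^n,y_1^n)$, a union bound over the codewords gives

$$\Pr\{v^n(J|i)=v^n\mid u^n,y_1^n,y_2^n\}\le e^{n(I(V;Y_1|U)+\eta)}P_{V|U}^n(v^n|u^n)\le e^{n(\eta+\xi)}P^n_{V|UY_1}(v^n|u^n,y_1^n).$$

Sum over the joint types whose $UVY_1$ and $UVY_2$ marginals are typical. By (2) and lower semicontinuity of divergence, the result is at most $e^{-n(\Theta(U,V)-\eta-\xi)}$.

Second, another index in the bin may pass. This requires both $(u^n,Y_1^n)$ and $(u^n,Y_2^n)$ to be typical, which has probability at most $e^{-n(\Theta(U)-\xi)}$. Given such sequences, the expected number of passing indices is at most

$$e^{n(I(V;Y_1|U)-I(V;Y_2|U)+\eta+\xi)}=e^{n(I(V;Y_1|UY_2)+\eta+\xi)}.$$

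Each index other than $J$ shares its bin with probability at most $e^{-nR_2}$. Since $R_2\ge\rho_{\rm in}$, the product of these three bounds is at most $e^{-n(\Theta(U,V)-\eta-\xi)}$.

By Markov's inequality, some deterministic code has all four error probabilities within a factor of five of their averages. Let $\mu,\eta\to0$. ∎

### B. Proof of Theorem 2

For a code of length $n$, put

$$r_1=\tfrac1nH(M_1),\qquad r_2=\tfrac1nH(M_2|M_1),$$

$$d_1=\tfrac1nI(M_1;Y_1^n),\qquad d_2=\tfrac1nD(P_{M_1M_2Y_2^n}\|\bar P_{M_1M_2Y_2^n}).$$

Data processing gives $(1-\alpha_{k,n})\log(1/\beta_{k,n})\le nd_k+\log2$. So, for $(\theta_1,\theta_2)\in\mathcal E(R_1,R_2)$ and any $\eta>0$, some code satisfies

$$r_k\le(1+\eta)R_k,\qquad d_k\ge\theta_k-\eta,\qquad k=1,2. \tag{7}$$

Thinning by $1/(1+\eta)$ removes the excess rates. It is therefore enough to find, for every code, an admissible pair with rates at most $(r_1,r_2)$ and exponents at least $(d_1,d_2)$.

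**Lemma 1.** For every code there are $W,S,V$ such that $((W,S),V)$ is admissible and, with $\Delta\triangleq I(S;X|W)$,

$$I(W;X)=r_1,\qquad I(WS;Y_1)=d_1+\Delta, \tag{8}$$

$$I(V;XY_2|W)+I(V;Y_1|WSXY_2)\le r_2, \tag{9}$$

$$\Theta((W,S),V)\ge d_2+\Delta. \tag{10}$$

If $Y_1$ and $Y_2$ are independent, then also

$$d_2\le d_1+I(WV;Y_2). \tag{11}$$

*Proof.* Let

$$W_t=(M_1,X_{t+1}^n,Y_{2,t+1}^n),\qquad S_t=Y_1^{t-1}.$$

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set $W=(W_Q,Q)$, $S=S_Q$, $V=M_2$ and $(X,Y_1,Y_2)=(X_Q,Y_{1,Q},Y_{2,Q})$.

*Markov chains.* The pair $(W_t,S_t)$ depends on the $t$-th triple only through $X_t$, which gives the first chain. Memorylessness also gives

$$(Y_{1,t+1}^n,Y_{2,t+1}^n)-X_{t+1}^n-(M_1,X^t,Y_1^t,Y_2^t). \tag{12}$$

Since $M_2$ is a function of $(W_t,S_t,Y_{1,t})$ and $Y_{1,t+1}^n$, (12) gives the second chain.

*Sensor rate.* By the chain rule and (12),

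$$nr_1=\sum_tI(M_1X_{t+1}^n;X_t)=nI(W;X),$$

$$n(r_1-d_1)=I(M_1;X^n|Y_1^n)=\sum_t\big[H(X_t|Y_{1,t})-H(X_t|M_1X_{t+1}^nY_1^n)\big]=nI(WS;X|Y_1).$$

Now $I(WS;X|Y_1)=I(WS;X)-I(WS;Y_1)$ and $I(WS;X)=r_1+\Delta$. This proves (8).

*Cooperation rate.* We have

$$nr_2=I(M_2;X^nY_2^n|M_1)+I(M_2;Y_1^n|X^nY_2^n).$$

The first term equals $\sum_tI(M_2;X_tY_{2,t}|W_t)$. The second equals

$$\sum_t\big[H(Y_{1,t}|X_tY_{2,t})-H(Y_{1,t}|M_2X^nY_2^nY_1^{t-1})\big]\ge\sum_tI(M_2;Y_{1,t}|W_tS_tX_tY_{2,t}).$$

This proves (9).

*Exponent.* Let $\tilde Y_2^n$ be any sequence, defined jointly with $(M_1,Y_1^n)$, such that $(M_1,M_2,\tilde Y_2^n)$ has law $P_{M_1M_2Y_2^n}$. Data processing gives

$$nd_2\le D\big(P_{M_1Y_1^n\tilde Y_2^n}\big\|P_{M_1}P_{Y_1Y_2}^n\big)=nd_1+\sum_t\mathbb E\,D\big(P_{\tilde Y_{2,t}|M_1Y_1^n\tilde Y_{2,t+1}^n}\big\|P_{Y_2|Y_1}(\cdot|Y_{1,t})\big). \tag{13}$$

We construct $\tilde Y_2^n$ sequentially, as in [12], together with a hidden sequence $\tilde X^n$. Write

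$$C_t=(M_1,M_2,Y_1^{t-1},X_{t+1}^n,Y_{2,t+1}^n),$$

and let $\tilde C_t$ be the same tuple with $\tilde X,\tilde Y_2$ in place of $X,Y_2$. Let $K_t$ be the restriction to $Q=t$ of an optimal kernel in (3) for $((W,S),V)$. For $t=n,\dots,1$, with fresh randomness, draw

$$\tilde Y_{2,t}\sim K_t(\cdot|\tilde C_t,Y_{1,t}),\qquad\tilde X_t\sim P_{X_t|C_tY_{2,t}}(\cdot|\tilde C_t,\tilde Y_{2,t}).$$

We claim that $(\tilde C_t,Y_{1,t})$ has the law of $(C_t,Y_{1,t})$. This is clear for $t=n$. If it holds for $t$, the two draws give $(\tilde C_t,\tilde X_t,\tilde Y_{2,t})$ the law of $(C_t,X_t,Y_{2,t})$. For $t\ge2$ this tuple is a rearrangement of $(C_{t-1},Y_{1,t-1})$, which proves the claim. For $t=1$ it shows that $(M_1,M_2,\tilde Y_2^n)$ has the law required in (13).

By convexity of divergence and the claim, the $t$-th summand in (13) is at most

$$\mathbb E\,D\big(K_t(\cdot|C_t,Y_{1,t})\,\big\|\,P_{Y_2|Y_1}(\cdot|Y_{1,t})\big).$$

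Hence $d_2\le d_1+\Theta((W,S),V)-I(WS;Y_1)$. With (8), this is (10).

If $Y_1$ and $Y_2$ are independent, draw $\tilde Y_2^n$ instead from $P_{Y_2^n|M_1M_2}$. Then (13) becomes

$$nd_2\le nd_1+I(M_1M_2;Y_2^n), \tag{14}$$

and $I(M_1M_2;Y_2^n)\le\sum_tI(W_tM_2;Y_{2,t})$ proves (11). ∎

To finish the proof of Theorem 2, take $U=(W,S)$. By (9), $\rho_{\rm out}\le r_2$. By (8) and (10), the exponents are at least $d_k+\Delta$, while $I(U;X)=r_1+\Delta$. In particular $d_k\le r_1$, by (4).

If $\Delta>0$, thin $(U,V)$ by $s=r_1/(r_1+\Delta)$. The sensor rate becomes $r_1$, and the cooperation rate does not increase. Finally, $s(d_k+\Delta)\ge d_k$ because $d_k\le r_1$. ∎

### C. Proof of Theorem 4

Fix the test channels and let $f=\bar{\mathbb E}[F|U,V,Y_1,Y_2]$. Then $|f|\le\delta$ and $P_{UVY_1Y_2}=(1+f)\bar P_{UVY_1Y_2}$. The function $h_2$ is also the projection of $f$.

*1) The Projection Is Bounded:* We show that $|h_2|\le\ell\delta$ almost surely. Bounds on weighted projections that do not depend on the weights are classical [18]; here there is a direct argument.

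Fix $(u,v)$ and write $h_2=a(y_1)-b(y_2)$. Suppose that $|h_2|>\ell\delta$ at a pair $(y_1,y_2)$ of positive probability. The functions $a$ and $b$ take at most $\ell$ values in total. So between $a(y_1)$ and $b(y_2)$ there is an open interval of length greater than $\delta$ that contains none of these values.

Choose $c$ in this interval and let $g=\mathbf 1\{a>c\}-\mathbf 1\{b>c\}$. Wherever $g\neq0$, the function $h_2$ has the sign of $g$ and $|h_2|>\delta$. Hence $\bar{\mathbb E}[g(h_2-f)|u,v]>0$, contradicting orthogonality.

*2) Exponents:* For $|x|\le1/2$, both $\varphi(1+x)$ and $e^x-1-x$ lie between $\frac{x^2}2(1-|x|)$ and $\frac{x^2}2(1+|x|)$.

By orthogonality, $(1+h_2)\bar P$ is feasible in (2). Thus

$$\Theta(U,V)\le\bar{\mathbb E}\,\varphi(1+h_2)\le\tfrac12(1+\ell\delta)\,\bar{\mathbb E}h_2^2.$$

Every feasible $\tilde P$ satisfies $\mathbb E_{\tilde P}h_2=\mathbb Eh_2=\bar{\mathbb E}h_2+\bar{\mathbb E}h_2^2$. The variational formula for divergence then gives

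$$D(\tilde P\|\bar P)\ge\mathbb E_{\tilde P}h_2-\bar{\mathbb E}[e^{h_2}-1]\ge\tfrac12(1-\ell\delta)\,\bar{\mathbb E}h_2^2.$$

The same two bounds hold for $I(U;Y_1)=\bar{\mathbb E}\,\varphi(1+h_1)$, with $h_1$ in place of $h_2$.

*3) Rates:* For $Z=Y_2$ or $Z=(X,Y_2)$,

$$I(V;Y_1|UZ)=\min_q\mathbb E\,D\big(P_{V|UY_1}(\cdot|U,Y_1)\,\big\|\,q(\cdot|U,Z)\big),$$

and likewise under $\bar P$. The integrand is nonnegative, so passing from $\bar P$ to $P$ multiplies the value by a factor in $[1-\delta,1+\delta]$. Under $\bar P$, both choices of $Z$ give $\bar\rho\triangleq\bar I(V;Y_1|UY_2)$. Also, by (4),

$$\Theta(U,V)-\Theta(U)\le D(P\|\bar P)\le\delta^2\le\delta R_2.$$

Therefore $\rho_{\rm out}\ge(1-\delta)\bar\rho$ and $\rho_{\rm in}\le(1+\delta)\bar\rho+\delta R_2$.

Thinning $(U,V)$ by $s$ also multiplies $\bar\rho$ and $\bar{\mathbb E}h_k^2$ by $s$, since $\bar{\mathbb E}[F|Y_1,Y_2]=0$. For the first inclusion, thin by $1/(1+2\delta)$ and apply Theorem 1. For the second, apply Theorem 2 and thin by $1-\delta$. ∎

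### D. Proof of the Converse to Theorem 5

Take $W,S,V$ from Lemma 1. As in Section V-B, it is enough to construct an admissible pair with rates at most $(r_1,r_2)$ and exponents at least $(d_1,d_2)$. The cooperation rate is now the one in (6).

The pair $((W,S),V)$ is admissible, but its cooperation rate may be too large. The pair $(W,V)$ need not be admissible. We will hide $S$ on an event on which it is almost exactly independent of $X$ given $W$. This recovers the rate, at a cost that is linear in $\Delta$.

*1) Contraction:* Suppose a channel $K$ satisfies $|K(z|y)-q(z)|\le\frac2{19}q(z)$ for a fixed pmf $q$. For input pmfs $p,p'$ we have $|pK-p'K|\le\frac2{19}\|p-p'\|_1\,q$ and $p'K\ge\frac{17}{19}q$. With Pinsker's inequality,

$$D(pK\|p'K)\le\chi^2(pK\|p'K)\le\tfrac1{80}\|p-p'\|_1^2\le\tfrac1{40}D(p\|p'). \tag{15}$$

This applies to $P_{Y_1Y_2|X}$. Whenever $U-X-(Y_1,Y_2)$, it also applies to $P_{XY_2|Y_1,U=u}$, because

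$$\frac{P(x,y_2|y_1,u)}{P(x|u)P(y_2)}=\frac{1+F(x,y_1,y_2)}{1+\bar{\mathbb E}[F|u,y_1]}\in\Big[\frac{19}{21},\frac{21}{19}\Big].$$

*2) Hiding $S$:* Let $P^\circ=P_WP_{S|W}P_{X|W}$ and $L=P_{WSX}/P^\circ$, so that $\Delta=\mathbb E_{P^\circ}\varphi(L)$. Draw a bit $G$ from $(W,S,X)$, with fresh randomness, such that

$$\Pr\{G=0\mid W,S,X\}=\min\{1,1/(2L)\}.$$

On $\{G=0\}$ and $\{G=1\}$, the law of $(W,S,X)$ has densities $\min\{L,\frac12\}$ and $(L-\frac12)^+$ with respect to $P^\circ$. Define

$$U=(W,0)\ \text{ if }G=0,\qquad U=(W,S,1)\ \text{ if }G=1.$$

We use three inequalities, valid for $l\ge0$:

$$\tfrac12\big[\varphi(\min\{2l,1\})+\varphi((2l-1)^+)\big]\le4\varphi(l),\qquad(\tfrac12-l)^+\le\varphi(l),\qquad l\,\mathbf 1\{l>2\}\le6\varphi(l).$$

To check them, note that $\varphi(l)/(l-1)^2$ is decreasing, with values $1$ at $l=0$ and $\frac12$ at $l=1$. So the first left-hand side is at most $2\varphi(l)$ for $l\ge1$, and at most $2(1-l)^2\le4\varphi(l)$ for $l\le1$. The second inequality follows from $\frac12-l\le\frac12(1-l)^2$. The third holds because $\varphi(l)/l$ increases on $[1,\infty)$ and $\varphi(2)>1/3$.

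The quantity $I(SG;X|W)$ is at most the divergence of $P_{WSXG}$ from the product of $P^\circ$ and a uniform bit. Integrating the three inequalities against $P^\circ$ therefore gives

$$I(SG;X|W)\le4\Delta,\qquad\mathbb E_{P^\circ}(\tfrac12-L)^+\le\Delta,\qquad\Pr\{L>2\}\le6\Delta. \tag{16}$$

In particular, by (8) and (15),

$$I(U;X)\le r_1+4\Delta,\qquad I(G;X|WS)\le3\Delta,\qquad I(S;Y_1|U)\le I(SG;Y_1|W)\le\Delta. \tag{17}$$

*3) Cooperation Rate:* Put $Z=(X,Y_2)$. The main estimate is

$$I(S;Z|WV)\le I(S;Y_1|UV)+3\Delta. \tag{18}$$

Fix $(w,s,v)$ and define

$$p=P_{Y_1|w,s,v},\qquad p'=P_{Y_1|w,v,G=0},\qquad K=P_{Z|Y_1,W=w},\qquad T=\|p-p'\|_1.$$

For any pmfs $a,b,c$, the variational formula bounds $\mathbb E_a\log(b/c)$ by $D(a\|b)+\log\mathbb E_b[b/c]$. Hence $D(a\|c)\le2D(a\|b)+\chi^2(b\|c)$. Since $p'K$ does not depend on $s$,

$$I(S;Z|WV)\le\mathbb E\,D(P_{Z|WSV}\|p'K)\le2\,\mathbb E\,D(P_{Z|WSV}\|pK)+\tfrac1{80}\mathbb ET^2. \tag{19}$$

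The pmf $P_{Z|w,s,v}$ is the output of $P_{Z|Y_1,w,s}$ on input $p$. By convexity, the first expectation on the right of (19) is thus at most $I(S;Z|WY_1)=I(S;X|WY_1)\le\Delta$.

For the second expectation, insert $P_{Y_1|w,s,v,G=0}$ between $p$ and $p'$ and apply Pinsker's inequality to each difference:

$$\mathbb E[\mathbf 1\{G=0\}T^2]\le4I(G;Y_1|WSV)+4I(S;Y_1|UV).$$

Here $I(G;Y_1|WSV)\le I(G;Y_1V|WS)\le I(G;X|WS)\le3\Delta$. On $\{L\le2\}$, the event $G=0$ has probability at least $1/4$ given $(W,S,X,V)$. Also $T\le2$. Consequently

$$\mathbb ET^2\le4\,\mathbb E[\mathbf 1\{G=0\}T^2]+4\Pr\{L>2\}\le16\,I(S;Y_1|UV)+72\Delta.$$

Substituting into (19) proves (18).

By admissibility, the chain rule and (9),

$$I(V;Y_1|WS)=I(V;Z|WS)+I(V;Y_1|WSZ)\le r_2+I(S;Z|WV)-\Delta,$$

where we used $I(V;Z|WS)=I(V;Z|W)+I(S;Z|WV)-\Delta$. The chain $V-(W,S,Y_1)-G$ gives $I(V;Y_1|WSG)\le I(V;Y_1|WS)$. The pair $(U,S)$ is equivalent to $(W,S,G)$. So, by (17) and (18),

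$$I(V;Y_1|U)=I(S;Y_1|U)+I(V;Y_1|WSG)-I(S;Y_1|UV)\le r_2+3\Delta. \tag{20}$$

*4) Restoring the Markov Chain:* Draw $V'$ from $P_{V|UY_1}$ with fresh randomness. Then $(U,V')$ is admissible, and (20) holds with $V'$ in place of $V$. We claim that

$$\|P_{UV'Y_1Y_2}-P_{UVY_1Y_2}\|_1\le4\Delta. \tag{21}$$

The two laws agree on $\{G=1\}$. Let $\nu$ be the unnormalized law of $(W,V,Y_1,Y_2)$ on $\{G=0\}$. Then $\nu=\nu'-\nu''$, where $\nu'$ and $\nu''$ are obtained from $\frac12P^\circ$ and $(\frac12-L)^+P^\circ$ through the channels $P_{Y_1Y_2|X}$ and $P_{V|WSY_1}$.

By (16), $\nu''$ has mass at most $\Delta$. Under $P^\circ$, $S$ and $X$ are independent given $W$, so

$$\nu'=\nu'_{WY_1Y_2}\,\kappa,\qquad\kappa(v|w,y_1)\triangleq\sum_sP(s|w)P(v|w,s,y_1).$$

Hence $\|\nu-\nu_{WY_1Y_2}\kappa\|_1\le2\Delta$. Summing out $y_2$ gives $\|\nu_{WY_1}(P_{V|UY_1}-\kappa)\|_1\le2\Delta$. The triangle inequality now proves (21).

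The pmf $P_{Y_2|UV}$ is a mixture of the pmfs $P_{Y_2|x,y_1}$. So $g=\log(P_{Y_2|UV}/P_{Y_2})$ satisfies $|g|\le\log(21/19)<0.101$. By nonnegativity of divergence and (21),

$$I(UV';Y_2)\ge\mathbb E\,g(U,V',Y_2)\ge I(UV;Y_2)-0.41\Delta\ge I(WV;Y_2)-0.41\Delta. \tag{22}$$

*5) Conclusion:* By (8) and (15),

$$I(U;Y_1)\ge I(W;Y_1)=d_1+\Delta-I(S;Y_1|W)\ge d_1+\tfrac{39}{40}\Delta.$$

Together with (11) and (22), this shows that the exponents of $(U,V')$ are at least $d_1+\Delta/2$ and $d_2+\Delta/2$. Its rates are at most $r_1+4\Delta$ and $r_2+3\Delta$.

By (4) and (15), every admissible pair satisfies

$$I(V;Y_2|U)\le\tfrac1{40}I(V;Y_1|U),\qquad I(U;Y_1)\le\Theta(U,V)\le\tfrac1{40}I(U;X).$$

Thin $V'$ just enough to bring the cooperation rate down to at most $r_2$. Then thin the pair just enough to bring the sensor rate down to at most $r_1$. These steps lower each exponent by at most $(3\Delta+4\Delta)/40\le\Delta/2$. The resulting pair has the required rates and exponents. ∎

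### E. Proof of Theorem 6

*1) The Source:* Choose integers $N\ge2$, $w$ and $m>N$, in this order, so that

$$\frac{\log(N+1)}N\le\eta\log2,\qquad\frac kw\le\frac\eta4,\qquad\frac{\log(m/N)}{\log(2mw)}\ge1-\frac\eta4.$$

Put $R_1=\log(m/N)$, $B=Nw+1$ and $q=B^{m+1}$. All source symbols lie in $\mathbb Z_q$.

Let $Y_1$ be uniform on $\{0,1\}$ and independent of $Y_2$. With probability $\tau>0$, let $Y_2$ be uniform on $\mathbb Z_q$. Otherwise let $Y_2=B^A+Z$, with $A$ and $Z$ independent and uniform on $\{1,\dots,m\}$ and $\{0,\dots,w-1\}$. Set $X=Y_1+Y_2$. Then $\gamma=\log2$. We will take $\tau$ small.

*2) Achievability:* On blocks of $N$ symbols, use

$$U=\sum_{t=1}^NX_t,\qquad V=\sum_{t=1}^NY_{1,t}.$$

Since $U-V=\sum_tY_{2,t}$, we have $I(U;Y_1^N)=H(U)-H(U-V)$ and $I(UV;Y_2^N)=H(U-V)$. By (6), $\Theta(U,V)=H(U)=I(U;X^N)$. The cooperation rate is at most $\log(N+1)$ per block.

When $\tau=0$, the base-$B$ digits of $U$ determine the multiset $\{A_1,\dots,A_N\}$. Hence

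$$H(U)\ge N\log m-\log N!>NR_1.$$

By continuity, $H(U)>NR_1$ also for small $\tau>0$. Thinning to sensor rate $NR_1$ gives $(0,R_1)\in\mathcal E^{(N)}_{\rm in}(R_1,\eta\gamma)$.

*3) The $k$-Letter Bound:* Bold letters denote blocks of $k$ symbols. Suppose that $(0,R_1)\in\mathcal E^{(k)}_{\rm in}(R_1,R_2)$. No closure is needed in this region, so some admissible pair satisfies $I(V;\mathbf Y_1|U)\le kR_2$ and

$$I(U;\mathbf X)\le kR_1\le\Theta(U,V)=I(U;\mathbf Y_1\mathbf Y_2)-I(\mathbf Y_1;\mathbf Y_2|UV).$$

The last equality follows from (6) and the chain rule. We conclude that $I(U;\mathbf X)=kR_1$, and that $\mathbf Y_1$ and $\mathbf Y_2$ are independent given $(U,V)$.

Call $u$ *active* if $g_u(\mathbf x)\triangleq P(u|\mathbf x)$ is not constant on $\mathbb Z_q^k$. For active $u$, choose a coordinate $i$ such that $g_u(\cdot+e_i)\ne g_u$. We have

$$P(\mathbf y_2|u,v,\mathbf y_1)\propto P(\mathbf y_2)\,g_u(\mathbf y_1+\mathbf y_2),$$

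and $P(\mathbf y_2)>0$ everywhere because $\tau>0$.

Suppose that $\mathbf y_1$ and $\mathbf y_1+e_i$ both had positive probability given $(u,v)$. Conditional independence would make $g_u$ and $g_u(\cdot+e_i)$ proportional. They have the same sum, so they would be equal, a contradiction. Thus, given an active $u$, the bit $Y_{1,i}$ is determined by $V$ and the other bits of $\mathbf Y_1$.

Call $x$ *interior* if $x=B^a+j$ with $1\le a\le m$ and $1\le j\le w-1$. Given an interior $x$, the bit $Y_1$ is uniform. Given $(U,\mathbf X)$, the bits of $\mathbf Y_1$ are independent. Therefore

$$kR_2\ge I(V;\mathbf Y_1|U)\ge I(V;\mathbf Y_1|U\mathbf X)\ge\big(\Pr\{U\text{ active}\}-k\Pr\{X\text{ not interior}\}\big)\log2. \tag{23}$$

Inactive values contribute nothing to $I(U;\mathbf X)$, so

$$R_1\le\tfrac1k\,\mathbb E\Big[\mathbf 1\{U\text{ active}\}\log\frac1{P(\mathbf X)}\Big]\le\Pr\{U\text{ active}\}\log(2mw)+\mathbb E\Big(\log\frac1{2mwP_X(X)}\Big)^+.$$

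As $\tau\to0$, the last expectation tends to $0$ and $\Pr\{X\text{ not interior}\}$ tends to $1/w$. Neither quantity depends on $(U,V)$. For small $\tau$, the choice of $w$ and $m$ together with (23) therefore gives $kR_2>(1-\eta)\log2$. ∎

### F. Proof of Theorem 7

*1) Converse:* Inequalities (7) and (14) do not need finite source alphabets.

We use the entropic form of the geometric Brascamp–Lieb inequality [19], which here amounts to the sharp Young inequality. It states the following. Let $e_i\in\mathbb R^2$ be unit vectors and $c_i\ge0$ weights with $\sum_ic_ie_ie_i^{\mathsf T}=I$. If $(\zeta_1,\zeta_2)\in\mathbb R^n\times\mathbb R^n$ has a bounded density and finite second moments, then

$$h(\zeta_1,\zeta_2)\le\sum_ic_i\,h(e_{i1}\zeta_1+e_{i2}\zeta_2).$$

Fix $\lambda\in[0,1)$. Choose unit vectors with $\langle e_1,e_2\rangle=-\lambda$, and let $e_3=(e_1+e_2)/\sqrt{2-2\lambda}$. Then

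$$e_1e_1^{\mathsf T}+e_2e_2^{\mathsf T}+2\lambda\, e_3e_3^{\mathsf T}=(1+\lambda)I.$$

Define $\zeta$ by $e_{k1}\zeta_1+e_{k2}\zeta_2=Y_k^n$ for $k=1,2$. Applying the inequality given each value of $M=(M_1,M_2)$ yields

$$(1+\lambda)\big[h(Y_1^nY_2^n|M)-\tfrac n2\log(1-\lambda^2)\big]\le h(Y_1^n|M)+h(Y_2^n|M)+2\lambda\big[h(X^n|M)-\tfrac n2\log(2-2\lambda)\big].$$

Subtracting from the unconditional entropies, we obtain

$$I(M;Y_1^n)+I(M;Y_2^n)+2\lambda I(M;X^n)-(1+\lambda)I(M;Y_1^nY_2^n)\le n\,c(\lambda),$$

where $c(\lambda)=\frac{1+\lambda}2\log(1+\lambda)+\frac{1-\lambda}2\log(1-\lambda)$. Now

$$I(M;Y_1^n)=n(d_1+r_2),\qquad I(M;X^n)\ge nr_1,\qquad I(M;Y_1^nY_2^n)=n(r_1+r_2).$$

With (14), this gives $d_2\le(1-\lambda)r_1+\lambda r_2+c(\lambda)$. Choose $\lambda=\tanh s$ with $s=(R_1-R_2)^+$. Then $c(\lambda)=\lambda s-\log\cosh s$, and (7) gives $\theta_2\le R_1-\log\cosh s$.

*2) Achievability:* For $r>0$, let $U=X+N_1$ and $V=Y_1+N_2$, with independent Gaussian noises of variances $2/(e^{2r}-1)$ and $1/(e^{2r}-1)$. Evaluating (6) gives two operating points:

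- Using $U$ alone, the rates are $(r,0)$ and the exponent is $2I(U;Y_1)=r-\log\cosh r$.
- Using $(U,V)$, the rates are at most $(r,r)$ and the exponent is at least $I(U-V;Y_2)\ge r-\frac12\log3$.

To apply Theorem 1, quantize $X,Y_1,Y_2$ to finite alphabets by rounding toward zero, and then quantize $U$ and $V$. The rates remain at most $r$, by the capacity formula for the Gaussian channel. As the quantizers are refined, the exponents are attained in the limit, by lower semicontinuity of mutual information.

Let $b=\min\{R_1,R_2\}$. Use the second point, with a large $r$, on a fraction $b/r$ of the symbols. On the rest use the first point at rate $R_1-b$, or send nothing if $R_1=b$. The total rates are at most $(R_1,R_2)$. As $r\to\infty$, the guaranteed exponent tends to

$$b+(R_1-b)-\log\cosh(R_1-b)=R_1-\log\cosh\big((R_1-R_2)^+\big).\qquad∎$$
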